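# Identifying Generic Matrices with Incomplete Side Information via Reduction to the Missing Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information usually covers only some directions of a low-rank matrix. Existing guarantees for this setting do not say exactly which observations determine the matrix. We study this question for a noiseless, generic $m\times n$ matrix of rank $d+k$, with $d$ known directions in each of its column and row spaces. Such a matrix has $D=d^2+k(m+n-k)$ degrees of freedom and splits into an explained part and a missing part of rank $k$. We prove that any $D+1$ entries with at most $k+d/2$ in each row and column determine the explained part. What remains is exactly ordinary rank-$k$ completion on the same entries. If rows and columns hold at most $k+\Delta$ entries, with $\Delta\ge d/2$, it suffices to replace $d^2$ by $2d\Delta$. For unrestricted patterns, we determine within a factor of two how large $d$ can be. For uniformly sampled $n\times n$ matrices of rank at most $cn/\log n$, we show that $D+1$ entries determine the explained part with high probability at every completeness level. The results are information-theoretic and do not provide an efficient algorithm.

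## 1. Introduction

Matrix completion reconstructs a low-rank matrix from some of its entries. In recommendation and multi-label learning, the rows and columns also carry features. If these features span the column and row spaces, far fewer entries are needed (Jain & Dhillon, 2013; Xu et al., 2013).

Features seldom span everything. Chang et al. (2025) consider a rank-$r$ matrix for which only some directions are known. Their orthogonal complement matrix completion (OCMC) model is built on the idea that the component lying outside the known directions is the critical one. They support this with experiments and a PAC analysis of prediction error.

Their idea suggests a sharp question. Suppose that $d$ directions are known on each side and $k=r-d$ are missing. Is completion then just a rank-$k$ problem, plus one observation for each of the $d^2$ coefficients linking the known directions? For generic linear measurements, dimension counting answers such questions. For entries it can fail, even with perfect side information (Brakensiek et al., 2024). To our knowledge, no earlier work gives exact conditions for incomplete side information. Appendix A reviews the literature and the sources of our techniques.

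**Main contributions.** All results concern noiseless, generic instances with the same number of known directions on both sides. Let $D=d^2+k(m+n-k)$.

- We answer the question positively for every pattern with at most $k+d/2$ entries per row and column. The matrix has finitely many completions if and only if there are at least $D$ entries and the rank-$k$ problem has finitely many. With $D+1$ entries, the completions of the two problems correspond one to one. We also give a nearly sharp extension to larger row and column counts (Theorem 3.4).

- For every pattern, we give a necessary condition and a sufficient condition for identifying the explained part. Both use an orthogonal complement projection. Together they determine the largest identifiable $d$ within a factor of two (Theorem 3.6).

- For uniformly sampled square matrices of rank at most $cn/\log n$, we remove the restriction on rows and columns. With high probability, the number of entries needed for unique recovery is, within one entry, the larger of $D$ and the number needed in rank $k$ (Theorem 4.1).

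**Notations**: A *line* is a row or a column. A *pattern* is a set $\Omega\subseteq[m]\times[n]$, also viewed as a bipartite graph on all $m+n$ lines. The operator $\mathrm P_\Omega$ sets entries outside $\Omega$ to zero, and $\mathbb C^\Omega$ is its range. We use the bilinear pairing $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. Dimensions are complex algebraic dimensions, with $\dim\varnothing=-\infty$. Logarithms are natural.

## 2. Completion Model with Missing Directions

### 2.1. From Four Blocks to Two Parts

Let $d,k\ge1$ and $r=d+k\le\min\{m,n\}$. The target $R$ has rank $r$. The side information consists of an $m\times d$ matrix $A$ and an $n\times d$ matrix $B$ of full column rank, with
$$\operatorname{col}(A)\subseteq\operatorname{col}(R),\qquad \operatorname{col}(B)\subseteq\operatorname{row}(R).\tag{1}$$
The completeness level of Chang et al. (2025) is $\eta=d/r$.

Extend $A$ and $B$ to bases, and write $R=[A,\tilde A]\,C\,[B,\tilde B]^T$ with blocks $C_{11},C_{12},C_{21},C_{22}$. For orthogonal extensions, $\tilde AC_{22}\tilde B^T$ is the component penalized by OCMC. Generically $C_{22}$ is invertible, and
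$$R=AMB^T+L,\qquad L=UV^T,\tag{2}$$
where
$$M=C_{11}-C_{12}C_{22}^{-1}C_{21},\quad U=AC_{12}+\tilde AC_{22},\quad V=\tilde B+BC_{21}^TC_{22}^{-T}.$$
We call $AMB^T$ the *explained part* and $L$ the *missing part*. Conversely, a generic matrix of the form (2) has rank $r$ and satisfies (1).

Throughout, the instance $(A,B,M,U,V)$ is *generic*: it avoids a proper algebraic subset of the parameter space. This holds almost surely if the real parameters have a joint density. There are finitely many patterns, so one exceptional set serves for all of them. In particular, an adversary may choose $\Omega$ after seeing the instance.

Define the set of completions
$$\mathcal C(\Omega)=\{X=AM'B^T+L' : \operatorname{rank}L'\le k,\ \mathrm P_\Omega(X)=\mathrm P_\Omega(R)\}.$$
Let $\mathcal F(\Omega)$ be the set of matrices $M'$ that occur here. We allow complex competitors, which only strengthens a uniqueness statement. If $\mathcal F(\Omega)=\{M\}$, then
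$$\mathcal C(\Omega)=AMB^T+\{L':\operatorname{rank}L'\le k,\ \mathrm P_\Omega(L')=\mathrm P_\Omega(L)\},\tag{3}$$
and the problem reduces exactly to rank $k$.

**Remark 2.1.** One could instead take the competitors to be all rank-$r$ matrices satisfying (1). The two classes contain a common dense open subset of one irreducible variety, of dimension $D$. If $\mathrm P_\Omega$ is generically finite on this variety, the complement of that subset misses a generic fiber. Otherwise both classes contain infinitely many completions. Thus finite and unique recoverability of $R$ do not depend on this choice.

### 2.2. Stresses and Surplus

The tangent space to the rank-$k$ matrices at $L$ is $\mathcal T=\{UY^T+XV^T\}$, of dimension $k(m+n-k)$. The annihilator of $\mathrm P_\Omega(\mathcal T)$ in $\mathbb C^\Omega$ is the space of *stresses*,
$$S=\{W\in\mathbb C^\Omega: W^TU=0,\ WV=0\}.$$
Its generic dimension $s=s(\Omega)$, which is also its minimum over all $(U,V)$, is the *surplus*. It counts the observations that are redundant for the missing part. The kernel of $\mathrm P_\Omega$ on $\mathcal T$ has dimension
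$$f(\Omega)=k(m+n-k)-|\Omega|+s(\Omega)\ \ge 0.\tag{4}$$
Both $s$ and $f$ depend only on $\Omega$ and $k$. For $k=1$, the surplus is the number of independent cycles of $\Omega$, and $f+1$ is the number of its connected components.

Any $k$ rows of $U$, or of $V$, are independent. Hence
$$\text{every nonzero line of a stress has at least } k+1 \text{ nonzero entries.}\tag{5}$$

## 3. Recovery Analysis

### 3.1. Compressing the Stresses

The side information acts on stresses through the map $W\mapsto A^TWB$. Let
$$K=\{W\in S:A^TWB=0\}$$
be its kernel. The first lemma shows that $K$ controls both local and global ambiguity.

**Lemma 3.1.** *For a generic instance and every $\Omega$:*

*(a) $\dim\mathcal F(\Omega)=d^2-s+\dim K$, and*
$$\dim\mathcal C(\Omega)=D-|\Omega|+\dim K=\dim\mathcal F(\Omega)+f(\Omega).$$

*(b) Every completion $AM'B^T+U'V'^T$, with $k$ columns in $U'$ and $V'$, satisfies*
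$$W^TA(M'-M)=0,\qquad W^TU'=0,\qquad WV'=0\qquad\text{for all }W\in K.$$

*Both statements also hold for $d=0$, where $K=S$.*

The case $d=0$ says that $L$ has finitely many rank-$k$ completions exactly when $f(\Omega)=0$. Part (b) says that $M$ is determined as soon as some $W\in K$ has $\operatorname{rank}(W^TA)=d$.

Only stresses of low rank can make $K$ too large or prevent such a $W$ from existing. Let $S_t$ be the set of elements of $S$ with rank exactly $t$. For integers $0\le\kappa\le d$, define
$$h(\kappa)=\max_{t\ge0}\,(\dim S_t-\kappa t)-(d-\kappa)^2.\tag{6}$$
Note that $h(0)=s-d^2$.

**Lemma 3.2.** *For a generic instance, $\dim K\le\max_\kappa h(\kappa)$. If $h(\kappa)\le h(0)$ for all $1\le\kappa\le d$, then $\mathcal F(\Omega)$ is finite. If all these inequalities are strict, then $\mathcal F(\Omega)=\{M\}$.*

The central estimate bounds the dimension of the low-rank stresses using only the number of entries per line.

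**Lemma 3.3.** *Suppose every line contains at most $k+\Delta$ entries of $\Omega$, where $\Delta>0$. For generic $(U,V)$ and all integers $t\ge0$ and $0\le\kappa\le2\Delta$,*
$$\dim S_t\le\kappa t+s\Big(1-\frac{\kappa}{2\Delta}\Big)^2.$$

The three lemmas are proved in Appendices B, C and D.

### 3.2. Main Results

**Theorem 3.4.** *Let the instance be generic. Suppose every line contains at most $k+\Delta$ entries of $\Omega$, where $\Delta\ge d/2$.*

*(a) If $s<d^2$, then $\mathcal F(\Omega)$ is infinite.*

*(b) If $s\ge2d\Delta$, then $\mathcal F(\Omega)$ is finite.*

*(c) If $s>2d\Delta$, then $\mathcal F(\Omega)=\{M\}$. In particular, the reduction (3) holds whenever*
$$|\Omega|>k(m+n-k)+2d\Delta.$$

*(d) If $\Delta=d/2$, then*
$$\dim\mathcal F(\Omega)=\max\{d^2-s,0\},\qquad\dim\mathcal C(\Omega)=\max\{D-|\Omega|,\ f(\Omega)\},$$
*and (3) holds whenever $|\Omega|\ge D+1$.*

*Proof.* Part (a) follows from Lemma 3.1(a). For $1\le\kappa\le d\le2\Delta$, Lemma 3.3 gives
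$$h(0)-h(\kappa)\ge\kappa\Big[\frac{s(4\Delta-\kappa)}{4\Delta^2}-(2d-\kappa)\Big].$$
The bracket is strictly increasing in $s$. At $s=2d\Delta$ it equals $\kappa(1-d/(2\Delta))\ge0$. Lemma 3.2 and (4) now give (b) and (c).

If $\Delta=d/2$, Lemma 3.3 gives $h(\kappa)\le(s-d^2)(1-\kappa/d)^2$. Hence $\dim K\le\max\{s-d^2,0\}$. The reverse inequality holds because $K$ is defined in $S$ by $d^2$ linear equations. Lemma 3.1(a) and part (c) give (d). ∎

The bound on $|\Omega|$ in (c) needs no connectivity, expansion or randomness. The explained part is determined even when the missing part is not.

**Corollary 3.5.** *Let the instance be generic.*

*(a) Let $k=1$, and suppose every line has at most $1+d/2$ observed entries. Then $R$ has finitely many completions if and only if $\Omega$ is connected and $|\Omega|\ge d^2+m+n-1$. If $\Omega$ is connected and $|\Omega|\ge d^2+m+n$, the completion is unique.*

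*(b) For any $k$, suppose no line holds more than a fraction $\beta<1/(2d)$ of the observations. Then (3) holds whenever $|\Omega|>D/(1-2d\beta)$.*

*Proof.* For (a), $f(\Omega)=0$ exactly when $\Omega$ is connected. In that case the nonzero entries along a spanning tree determine $L$. Apply Theorem 3.4(d).

For (b), take $\Delta=\max\{d/2,\beta|\Omega|\}$. Then $k(m+n-k)+2d\Delta\le D+2d\beta|\Omega|<|\Omega|$, so Theorem 3.4(c) applies. ∎

We next drop all restrictions on the pattern. For subspaces $F\subseteq\mathbb C^m$ and $G\subseteq\mathbb C^n$ with Hermitian projectors $P_F$ and $P_G$, the orthogonal complement projection is
$$\mathrm P_{F^\perp G^\perp}(W)=(I-P_F)W(I-P_G)^T.$$
Its kernel is $F\otimes\mathbb C^n+\mathbb C^m\otimes G$. OCMC applies this operator to the target. We apply it to the stresses, and define for integers $t\ge0$
$$\varphi(t)=\min_{\dim F,\,\dim G\le t}\dim\mathrm P_{F^\perp G^\perp}(S),\qquad d^*=\min_{t\ge0}\big(t+\sqrt{\varphi(t)}\big).$$
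These are constructible functions of $(U,V)$, so their generic values depend only on $\Omega$ and $k$. Also $\varphi(0)=s$.

**Theorem 3.6.** *Let the instance be generic, and let $\Omega$ be any pattern.*

*(a) If $\mathcal F(\Omega)$ is finite, then $\varphi(t)\ge(d-t)^2$ for all $0\le t<d$.*

*(b) If $\varphi(t)\ge(d-t/2)^2$ for all $0\le t<2d$, then $\mathcal F(\Omega)$ is finite. If all these inequalities are strict, then $\mathcal F(\Omega)=\{M\}$.*

*Consequently, the explained part is unique if $d\le d^*/2$, and has infinitely many feasible values if $d>d^*$.*

*Proof.* (a) By Lemma 3.1(a), finiteness means that $A^TSB=\mathbb C^{d\times d}$. Take $F,G$ of dimension at most $t$. Choose $d\times(d-t)$ matrices $Q_1,Q_2$ of full column rank such that $(AQ_1)^T$ vanishes on $F$ and $(BQ_2)^T$ vanishes on $G$. The map $W\mapsto Q_1^TA^TWBQ_2$ sends $S$ onto a space of dimension $(d-t)^2$. It factors through $\mathrm P_{F^\perp G^\perp}$, which proves (a).

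(b) If $S_t$ is nonempty, take a smooth point $W$ of a component of largest dimension. Put $F=\operatorname{col}(W)$ and $G=\operatorname{row}(W)$. The tangent space of this component lies in $S$. It also lies in the tangent space of the rank-$t$ matrices, which is $F\otimes\mathbb C^n+\mathbb C^m\otimes G$. Hence $\dim S_t\le s-\varphi(t)$, and
$$h(0)-h(\kappa)\ge\min_{t\ge0}\big[\varphi(t)-\kappa(2d-t-\kappa)\big].$$
For $\kappa\ge1$, the product $\kappa(2d-t-\kappa)$ is at most $(d-t/2)^2$, and it is negative when $t\ge2d$. Lemma 3.2 gives (b).

Finally, $d>d^*$ violates the condition in (a). If $d\le d^*/2$, then $\sqrt{\varphi(t)}\ge2d-t>d-t/2$ for all $t<2d$. ∎

The sufficient condition can be checked without ranging over subspaces. Both $F$ and $G$ have complements spanned by coordinate vectors, and $\mathrm P_{F^\perp G^\perp}$ is injective on the tensor product of these complements. Therefore $\varphi(t)$ is at least the smallest surplus left after deleting $t$ rows and $t$ columns.

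## 4. Uniform Sampling

For a square matrix of small rank, $D$ entries amount to about $2k$ per line. The exact count in Theorem 3.4(d) is therefore attainable only for completeness levels above roughly $2/3$. Random patterns attain it at every level.

Reveal the entries in uniformly random order, and let $\Omega_N$ consist of the first $N$. Let $\tau_{\rm fin}(R)$ be the first $N$ at which $\mathcal C(\Omega_N)$ is finite, and $\tau_{\rm uni}(R)$ the first at which it equals $\{R\}$. Define $\tau_{\rm fin}(L)$ and $\tau_{\rm uni}(L)$ in the same way for ordinary complex rank-$k$ completion of $L$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $m=n$, let $d,k\ge1$ satisfy $d+k\le cn/\log n$, and let the instance be generic. With probability tending to one as $n\to\infty$:*

*(a) $\mathcal F(\Omega_D)$ is finite and $\mathcal F(\Omega_{D+1})=\{M\}$.*

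*(b) $\tau_{\rm fin}(R)=\max\{D,\tau_{\rm fin}(L)\}$, and*
$$\max\{D,\tau_{\rm uni}(L)\}\le\tau_{\rm uni}(R)\le\max\{D+1,\tau_{\rm uni}(L)\}.$$

*(c) $\tau_{\rm uni}(L)\le\lceil36kn\log n\rceil$. In particular, if $D\ge36kn\log n$, then $\tau_{\rm fin}(R)=D$ and $\tau_{\rm uni}(R)\in\{D,D+1\}$.*

The proof is in Appendix E. The bound on $\tau_{\rm uni}(L)$ is of a standard kind and is included to make the conclusion explicit.

## 5. Sharpness and Discussion

### 5.1. Heavily Sampled Lines

Let $d\ge2$, let $\Delta\ge1$ be an integer, and let $m,n$ be large. Form $\Omega$ from fully observed blocks on disjoint lines. Use $d-1$ blocks of size $(k+1)\times(k+\Delta)$ and $d-1$ blocks of size $(k+\Delta)\times(k+1)$.

The stresses of a block $I\times J$ form the space
$$\{x\in\mathbb C^I:U^Tx=0\}\otimes\{y\in\mathbb C^J:V^Ty=0\}.$$
Thus $s=2(d-1)\Delta$. Each block of the first type has a one-dimensional left factor, and each block of the second type has a one-dimensional right factor. Taking their spans as $F$ and $G$ gives $\varphi(d-1)=0$. By Theorem 3.6(a), $\mathcal F(\Omega)$ is infinite.

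So the surplus $2d\Delta$ in Theorem 3.4(b) cannot be lowered to $2(d-1)\Delta$. If $\Delta\ge d/2+1$, this example has $s\ge d^2$. The cap $k+d/2$ in Theorem 3.4(d) is therefore optimal up to an additive constant.

### 5.2. The Extra Entry

Surplus $d^2$ need not give uniqueness. Take $k=1$, $d=2$ and four disjoint $2\times2$ blocks, so that $s=4$. Let $A_i,B_i,L_i$ be the restrictions to block $i$. The matrix $M-Z$ is feasible exactly when every $L_i+A_iZB_i^T$ is singular, that is,
$$\ell_i(Z)+c_i\det Z=0,\qquad i=1,\dots,4.$$
Here $c_i=\det A_i\det B_i\ne0$ and $\ell_i(Z)=\langle\operatorname{cof}L_i,A_iZB_i^T\rangle$.

The four cofactor matrices form a basis of $S$, and $K=0$ by the proof of Theorem 3.4(d). Hence the forms $\ell_i$ are independent. Let $Z_0$ solve $\ell_i(Z_0)=-c_i$. Scaling the rows of $U$ in block $i$ rescales $\ell_i$ alone, so generically $\det Z_0\neq0$. Then $Z=Z_0/\det Z_0$ is a second solution, and it is real when the instance is real.

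### 5.3. Discussion

For square matrices,
$$D=\eta^2r^2+(1-\eta)r\big(2n-(1-\eta)r\big).$$
Each missing direction costs about $2n$ observations, while all known directions together cost $d^2$. When $r\ll n$, the count is thus essentially linear in $1-\eta$ until the term $\eta^2r^2$ takes over. The quadratic dependence reported by Chang et al. (2025) concerns prediction error, which is a different criterion.

Genericity is a real restriction, since it does not cover structured features such as cluster indicators. We also do not treat noise or unequal ranks of $A$ and $B$.

## 6. Conclusion

For generic noiseless instances, completion with incomplete side information reduces to completion of the missing directions, once the pattern has enough surplus. On every pattern with at most $k+d/2$ entries per line, surplus $d^2$ is necessary and $d^2+1$ is sufficient. Uniform sampling of square matrices with rank at most $cn/\log n$ achieves the same reduction from $D+1$ entries at every completeness level. We leave open whether an efficient method can attain these counts.

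## A. Related Work

**Imperfect Side Information:** The additive form (2) is the DirtyIMC model of Chiang et al. (2015), who bound its prediction error. Ledent et al. (2020) and Agarwal et al. (2026) analyze related decompositions. Eftekhari et al. (2018) prove recovery guarantees for a weighted nuclear norm, with sample sizes still of order at least $rn$. Yang and Ma (2026) obtain smaller sample sizes for inexact features, with an error that depends on the misspecification. These works treat noise and give estimators. Our results concern exact identifiability, pattern by pattern.

**Algebraic Identifiability:** A generic point of a $D$-dimensional irreducible variety is determined by $D+1$ generic linear measurements; see Breiding et al. (2023). For entries without side information, the theory was developed by Singer and Cucuringu (2010), Király et al. (2015) and Kalai et al. (2016). Garamvölgyi et al. (2025) give sufficient connectivity conditions. The perfect case $k=0$ of our model is the tensor matroid, which Brakensiek et al. (2024) describe for $d\le3$ and in small codimension. For $k\ge1$, the problem is nonlinear and couples this matroid with that of rank-$k$ completion. Our reduction needs a description of neither.

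**Techniques:** Lemma 3.1 adapts the shared-stress argument of Connelly (2005), which Király et al. (2015) used for matrices. We also differentiate with respect to the known features, and this isolates $M$. The count in Lemma 3.2 is related to geometric rank (Kopparty et al., 2020). The tangent-space step in Theorem 3.6(b) follows Adiprasito et al. (2021) and Cohen and Moshkovitz (2021). Lemma 3.3 combines a standard initial-term degeneration with a dimension version of Shearer's inequality, applied in the manner of Kahn (2001). Appendix E uses the sparse-basis counting of Golovnev et al. (2018) and Alon et al. (2020), and a partition argument in the style of Lew et al. (2023).

## B. Proof of Lemma 3.1

We use the fiber dimension theorem and the algebraic Sard theorem. The latter says that, for a morphism of complex varieties, the points where the differential has rank at most $j$ have an image of dimension at most $j$ (Hartshorne, 1977, Proposition III.10.6).

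For $\theta=(A,B,M,U,V)$, define
$$\Phi(\theta)=\big(A,\ B,\ \mathrm P_\Omega(AMB^T+UV^T)\big).$$
Let $\mathcal Y$ be the closure of the image, and let $q=\dim\mathcal Y$. The differential $d\Phi$ always has rank at most $q$.

For generic $\theta$, the point $y=\Phi(\theta)$ is a smooth point of $\mathcal Y$. By Sard's theorem, it is not the image of any point where $d\Phi$ has rank below $q$. Therefore
$$\operatorname{im}d\Phi_{\theta'}=T_y\mathcal Y\qquad\text{for every }\theta'=(A,B,M',U',V')\in\Phi^{-1}(y).\tag{7}$$

**Part (b).** Differentiate $\Phi$ in each of its five arguments. A triple $(\Xi_A,\Xi_B,W)$ with $W\in\mathbb C^\Omega$ annihilates $\operatorname{im}d\Phi_{\theta'}$ exactly when
$$A^TWB=0,\quad W^TU'=0,\quad WV'=0,\quad \Xi_A=-WBM'^T,\quad\Xi_B=-W^TAM'.\tag{8}$$
By (7), the solutions of (8) are the same for $\theta'$ as for $\theta$. For $\theta$, they are parametrized by $W\in K$. Comparing the two descriptions proves (b). It also gives
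$$q=(m+n)d+|\Omega|-\dim K.\tag{9}$$

**Dimension of $\mathcal F$.** By (7) and the constant rank theorem, $\Phi^{-1}(y)$ is smooth, with tangent spaces $\ker d\Phi_{\theta'}$. Let $S'$ be the stress space of $(U',V')$.

A direction $\dot M$ occurs in a vector of $\ker d\Phi_{\theta'}$ exactly when $\mathrm P_\Omega(A\dot MB^T)$ annihilates $S'$. Equivalently, $\dot M$ annihilates $A^TS'B$. By (8), the kernel of $W\mapsto A^TWB$ on $S'$ is again $K$. These directions therefore form a space of dimension
$$d^2-\dim S'+\dim K\le d^2-s+\dim K,$$
with equality at $\theta'=\theta$. The set $\mathcal F(\Omega)$ is the image of the fiber under $\theta'\mapsto M'$. Its dimension is the largest rank of the differential of this map, namely $d^2-s+\dim K$.

**Dimension of $\mathcal C$.** Let $\mathcal X$ be the closure of the set of triples $(A,B,AMB^T+UV^T)$. For the full pattern, the stress space has dimension $(m-k)(n-k)$. It maps onto $\mathbb C^{d\times d}$, because $[A,U]$ and $[B,V]$ have full column rank. So (9) gives $\dim\mathcal X=(m+n)d+D$.

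For a general pattern, (9) now shows that the generic fiber of $\mathcal X\to\mathcal Y$ has pure dimension $D-|\Omega|+\dim K$. The set $\mathcal C(\Omega)$ lies in this fiber and contains a neighborhood of $R$ in it, so it has the same dimension. The last equality in (a) follows from (4).

No step requires $d\ge1$. ∎

## C. Proof of Lemma 3.2

Fix generic $(U,V)$, and hence $S$. Consider all triples $(W,A,B)$ with $W\in S$ and $A^TWB=0$. Partition them according to
$$t=\operatorname{rank}W,\qquad\kappa=d-\operatorname{rank}(W^TA).$$

For fixed $W\in S_t$, the map $A\mapsto W^TA$ is a linear surjection onto a copy of $\mathbb C^{t\times d}$. The matrices of rank $d-\kappa$ in that space, if there are any, have codimension $\kappa(t-d+\kappa)$. Given $W$ and $A$, the equation $A^TWB=0$ imposes $d(d-\kappa)$ independent conditions on $B$. These two numbers sum to $\kappa t+(d-\kappa)^2$. The triples with a given $\kappa$ therefore form a set of dimension at most
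$$(m+n)d+h(\kappa).$$

Project to $(A,B)$. For generic $(A,B)$, the set
$$K^{(\kappa)}=\{W\in K:\operatorname{rank}(W^TA)=d-\kappa\}$$
has dimension at most $h(\kappa)$. This condition is constructible in $(A,B,U,V)$ and holds on a dense set, so it holds for a generic instance. The sets $K^{(\kappa)}$ cover $K$, and hence $\dim K\le\max_\kappa h(\kappa)$.

We always have $\dim K\ge s-d^2=h(0)$. If $h(\kappa)\le h(0)$ for all $\kappa$, equality holds, and Lemma 3.1(a) gives $\dim\mathcal F(\Omega)=0$. A constructible set of dimension zero is finite.

If the inequalities are strict, the sets $K^{(\kappa)}$ with $\kappa\ge1$ have smaller dimension than $K$ and cannot cover it. So some $W\in K$ has $\operatorname{rank}(W^TA)=d$. Lemma 3.1(b) then forces $M'=M$. ∎

## D. Proof of Lemma 3.3

The cases $s=0$ and $\kappa=0$ are immediate, so assume both are positive.

**Step 1: Replacing the stresses by a coordinate space.** Give position $(i,j)$ the weight $w(i,j)=ni+j$. These weights are distinct. The *pivot* of a nonzero stress is its nonzero position of largest weight. Let $E\subseteq\Omega$ be the set of all pivots. By Gaussian elimination, $|E|=s$, and $S$ has a basis $(W^x)_{x\in E}$ in which $W^x$ has pivot $x$ and entry $1$ there.

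A pivot is the last nonzero entry in both its row and its column. By (5), it is not among the first $k$ observed positions of either line. Thus $E$ has at most $\Delta$ positions in each line.

For $z\in\mathbb C$, define $W^x(z)$ by multiplying each nonzero entry of $W^x$, at position $y$, by $z^{w(x)-w(y)}$. This is polynomial in $z$, and $W^x(0)$ is the matrix unit at $x$. For $z\ne0$, the span of the $W^x(z)$ is obtained from $S$ by invertible row and column scalings, which preserve rank.

The set
$$\Big\{(z,[\alpha])\in\mathbb C\times\mathbb P^{s-1}:\ \operatorname{rank}\sum_{x\in E}\alpha_xW^x(z)\le t\Big\}$$
is closed. Fiber dimension is upper semicontinuous in a projective family, so the fiber at $z=0$ has dimension at least that of the other fibers. Hence
$$\dim S_t\le\max_{t'\le t}\dim\Sigma_{t'},\qquad\text{where }\Sigma_t=\{W\in\mathbb C^E:\operatorname{rank}W=t\}.$$
The claimed bound is increasing in $t$, so it suffices to prove it for $\Sigma_t$.

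**Step 2: Counting pairs in two ways.** Let
$$\mathcal I=\{(W,Z)\in\Sigma_t\times\mathbb C^{m\times\kappa}:Z^TW=0\}.$$
Choosing $W$ first gives
$$\dim\mathcal I=\dim\Sigma_t+\kappa(m-t).\tag{10}$$

Now choose $Z$ first. Let $I_j=\{i:(i,j)\in E\}$ and $a_j=|I_j|\le\Delta$. Let $Z_j$ be the submatrix of $Z$ on the rows $I_j$. Cover $\mathbb C^{m\times\kappa}$ by finitely many irreducible, locally closed pieces on which every $\rho_j=\operatorname{rank}Z_j$ is constant. Fix a piece, and let $b$ be its codimension. For each $Z$ in it, the admissible $W$ lie in a linear space of dimension $\sum_j(a_j-\rho_j)$.

Choose a maximal algebraically independent set of coordinate functions on the piece. Exactly $b$ entries of $Z$ are left out. The matrix $Z_j$ lies in a variety of codimension $(a_j-\rho_j)(\kappa-\rho_j)$, so at least that many of its entries are left out. Each entry of $Z$ belongs to at most $\Delta$ of the $Z_j$. Therefore
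$$\Delta b\ge\sum_j(a_j-\rho_j)(\kappa-\rho_j).$$
The part of $\mathcal I$ above this piece consequently has dimension at most
$$m\kappa-b+\sum_j(a_j-\rho_j)\le m\kappa+\sum_j\frac{(a_j-\rho_j)(\Delta-\kappa+\rho_j)}{\Delta}.\tag{11}$$

**Step 3: Bounding each term.** If $\Delta-\kappa+\rho_j\le0$, the $j$-th term on the right of (11) is nonpositive. Otherwise use $a_j-\rho_j\le a_j(\Delta-\rho_j)/\Delta$, which holds because $a_j\le\Delta$. The arithmetic–geometric mean inequality then bounds the term by
$$\frac{a_j}{\Delta^2}(\Delta-\rho_j)(\Delta-\kappa+\rho_j)\le a_j\Big(1-\frac\kappa{2\Delta}\Big)^2.$$
Since $\sum_ja_j=s$, comparing (10) and (11) gives $\dim\Sigma_t\le\kappa t+s(1-\kappa/(2\Delta))^2$. ∎

## E. Proof of Theorem 4.1

Throughout, $n$ is large and $c\le1/40$ is a sufficiently small constant. A fixed set of $b$ positions lies inside $\Omega_N$ with probability at most $(N/n^2)^b$. It is disjoint from $\Omega_N$ with probability at most $(1-N/n^2)^b$.

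**Part (a).** Put $N=D+1\le d^2+2kn$ and $p=N/n^2$. By (4), $s(\Omega_D)\ge d^2$ and $s(\Omega_{D+1})>d^2$.

The number of observations in a line is hypergeometric, with mean $\mu\le2k+d^2/n$. By the Chernoff bound, it exceeds $2\mu+6\log n$ with probability at most $n^{-2}$. Since $d\le n/8$, with high probability every line of $\Omega_N$ has at most
$$4k+d/4+6\log n$$
entries. If $d\ge12k+24\log n$, this is at most $k+d/2$, and Theorem 3.4 proves (a).

Assume instead that $d<12k+24\log n$, and put $\Delta=7k+12\log n$. Then every line has at most $\Delta$ entries. Also $\Delta\ge d/2$ and $p\le\Delta/n\le1/2$.

*The case $k=1$.* Here $2n\le D<N\le3n$. Each row is empty with probability at least $e^{-3}-o(1)$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $n/25$ rows are empty with high probability. Stresses are defined by one equation per nonempty line, so $s(\Omega_D)\ge n/25$. This exceeds $2d\Delta=O(\log^2n)$, and Theorem 3.4(c) applies.

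*The case $k\ge2$.* We show that, with high probability, every nonzero stress on $\Omega_N$ has rank at least $2d$. We first bound the size of the support of a low-rank matrix, and then exclude small supports.

We use the following theorem of Rónyai et al. (2001). Over any field, $g$ polynomials of degree at most $\delta$ in $v$ variables have at most $\binom{g\delta+v}{v}\le(g\delta+1)^v$ zero patterns.

Let $W$ have rank $t$, with $1\le t<2d$, and at most $\Delta$ nonzero entries per line. Choose an invertible $t\times t$ submatrix $W_{IJ}$. Then $W$ has the same support as
$$W_{:,J}\operatorname{adj}(W_{IJ})\,W_{I,:}.$$
The $n^2$ entries of this matrix are polynomials of degree at most $t+1$ in the at most $2t\Delta$ nonzero entries of the chosen lines. There are at most $n^{2t}$ choices of $I,J$, and at most $n^{4t\Delta}$ choices for the supports of these lines. Each choice gives at most $n^{6t\Delta}$ zero patterns. Summing over $t$, there are at most $n^{24d\Delta}$ possible supports.

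Since $p\le1/2$, a union bound shows that with high probability every such support inside $\Omega_N$ has fewer than $37d\Delta\log n$ positions.

Put $\gamma=\Delta/(k+1)$. If such a support belongs to a stress and meets $v$ lines, then (5) shows that it has at least $(k+1)v/2$ positions. Hence $v\le v_0:=74d\gamma\log n$. We have
$$288\gamma^3v_0/n\le1/4.\tag{12}$$
Indeed, if $k\ge\log n$, then $\gamma\le19$ and (12) holds for small $c$. If $k<\log n$, then $d$ and $\gamma$ are $O(\log n)$, and (12) holds for large $n$.

For $v\le v_0$, let $b=\lceil(k+1)v/2\rceil\ge3v/2$. The probability that some $v$ lines span at least $b$ observed positions is at most
$$\binom{2n}{v}\binom{\lfloor v^2/4\rfloor}{b}p^b\le\Big(\frac{6n}v\Big)^v\Big(\frac{2\gamma v}n\Big)^{3v/2}=\Big(\frac{288\gamma^3v}n\Big)^{v/2}.$$
By (12), this is at most $2^{-v}$. It also tends to zero for each fixed $v$, because $\gamma=O(\log n)$. The sum over $v\le v_0$ therefore tends to zero, which proves the claim about ranks.

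For both $\Omega_D$ and $\Omega_{D+1}$, only $t=0$ and $t\ge2d$ now contribute to (6). Thus
$$h(\kappa)\le\max\{0,\ s-d^2-\kappa^2\}\qquad(1\le\kappa\le d).$$
This is at most $h(0)$ when $s\ge d^2$, and less than $h(0)$ when $s>d^2$. Lemma 3.2 proves (a).

**Part (b).** If $N<D$, Lemma 3.1(a) gives $\dim\mathcal C(\Omega_N)>0$. The set $\mathcal F(\Omega_N)$ shrinks as $N$ grows. So for $N\ge D$, part (a) gives $\dim\mathcal C(\Omega_N)=f(\Omega_N)$, which proves the formula for $\tau_{\rm fin}(R)$.

For $N\ge D+1$, the reduction (3) holds. For any $N$, a second completion of $L$ gives a second completion of $R$. These facts prove the bounds on $\tau_{\rm uni}(R)$.

**Part (c).** Let $N=\lceil36kn\log n\rceil$. Split the rows, and likewise the columns, into $k$ classes whose sizes differ by at most one. This divides $\Omega_N$ into $k^2$ bipartite graphs. We first check that all of them are 2-connected with high probability.

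Put $\ell=\lfloor n/k\rfloor-1\ge\max\{6,n/(2k)\}$. After deleting a vertex from one of these graphs, each side has between $\ell$ and $\ell+2$ vertices. If the result is disconnected, some set of $v\le\ell+2$ vertices has no edge to the rest. This requires at least $v\ell-v^2/2\ge v\ell/3$ specified positions to be unobserved. The total failure probability is at most
$$2nk^2\sum_{v\ge1}(2n\cdot n^{-6})^v=o(1).$$

Now specialize $U$ and $V$ to the indicator matrices of the classes. A stress is then a matrix whose line sums vanish within each block. By connectivity, the stress space has dimension $N-k(2n-k)$, the minimum allowed by (4). Hence $f(\Omega_N)=0$, and the stress spaces form a vector bundle near this specialization.

Any two rows of one class lie on a common cycle within a block. Alternating signs along that cycle give a stress $W$, and $W^Tx=0$ forces $x$ to be constant on the rows of the cycle. So the common left kernel of all stresses has dimension exactly $k$. The same holds on the right. By semicontinuity, for generic $(U,V)$ these common kernels are $\operatorname{col}(U)$ and $\operatorname{col}(V)$.

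Lemma 3.1(b) with $d=0$ now shows that every completion of $L$ has the form $L'=UQV^T$. Thus $L'-L$ lies in $\mathcal T$ and vanishes on $\Omega_N$. Since $f(\Omega_N)=0$, we get $L'=L$. The last assertion of (c) follows from (b). ∎
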